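# A penalty-free one-layer switching algorithm for scalar distributed optimization exists if and only if the graph is Hamiltonian

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact penalty methods let a network minimize a sum of private convex costs while each agent stores only its own estimate. However, the penalty parameter must exceed a threshold that depends on all the costs. This paper studies when the parameter can be removed without adding state variables. The algorithms considered are autonomous, have at least three agents, are continuous apart from switching on signs and directions of relative states of neighbors, and are understood in Filippov's sense. For a scalar decision variable, we prove that a single such algorithm can solve every unconstrained convex problem with a nonempty bounded solution set if and only if the graph has a Hamiltonian cycle. Given the cycle, an explicit algorithm without parameters reaches consensus in fixed time and converges to the solution set. It does so in every dimension if each cost is a differentiable convex function plus a separable convex function. In the scalar case its switching law is essentially the only possible one, and exponential sensitivity to disturbances is unavoidable. For general nonsmooth costs in dimension at least two, no such algorithm that responds monotonically to the local gradient works on any graph.

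**Keywords** Multi-agent systems · Distributed optimization problem · Penalty method · Filippov solution · Hamiltonian cycle

## Introduction

In a distributed optimization problem, agents minimize the sum of their private costs by communicating with their neighbors. Neurodynamic approaches to this problem are commonly compared by their number of state variables. The most economical ones are *one-layer* algorithms, in which the only state of an agent is its estimate of the optimal solution.

Continuous one-layer algorithms face a known obstruction. Shi, Proutiere and Johansson [15] proved, for a broad class of continuous laws, that exact optimization is possible only if the local costs have a common minimizer. Sundararajan, Van Scoy and Lessard [16] proved a related impossibility result for linear time-invariant iterations. Primal-dual algorithms [4, 11] avoid the obstruction by storing multipliers.

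Discontinuous coupling offers another way around it. Zhang, You and Başar [18] interpreted coupling by signs of relative states as an exact penalty method. Wen and Qin [17] used this idea to construct a one-layer algorithm for nonsmooth constrained problems, and Li et al. [8] obtained exponential convergence by an exact penalty. These methods work on every connected graph, but the penalty parameter must dominate the subgradients of all agents. Adaptive gains [9, 10] remove this requirement at the price of additional states.

Wen and Qin [17] close by proposing the construction of an algorithm that does not depend on the penalty method. This raises the following question: can an autonomous one-layer algorithm solve all problems with no prior bound on the costs? We answer it for the switching algorithms of Definition 2, on networks of $m\ge3$ agents and for unconstrained convex problems with a nonempty bounded solution set. The main contributions are as follows.

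1. On a graph with a given Hamiltonian cycle, we construct a one-layer algorithm with no parameter. It reaches consensus by time $\pi m^2$ and converges to the solution set. It handles all scalar convex costs and, in any dimension, differentiable convex costs with separable nonsmooth terms (Theorems 1 and 2).
2. On a graph without a Hamiltonian cycle, no algorithm in the class solves even all scalar quadratic problems (Theorem 3). Hence deciding whether a network admits a penalty-free scalar algorithm is NP-complete.
3. We find the form that the switching law of every penalty-free scalar algorithm must take. It must use exponentials of the gradients, and an exponentially small disturbance can stop it away from the optimum (Theorem 4 and Corollary 2).
4. For general nonsmooth costs in dimension at least two, no algorithm in the class that is monotone in the local gradient is penalty-free, even on the complete graph (Theorem 5).

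The section "Preliminaries and problem description" defines the class of algorithms. The section "Problem reformulation and neurodynamic approach" gives the construction, and the section "Necessity analysis" proves the converse results. The section "Examples" shows, among other things, that Theorem 3 does not extend to dimension two. Remaining questions are listed in the section "Conclusions".

## Preliminaries and problem description

### Graph theory and nonsmooth analysis

The agents $1,\dots,m$, with $m\ge3$, are the vertices of an undirected graph $\mathcal G$, and $\mathcal N_i$ is the neighbor set of agent $i$. The graph is *Hamiltonian* if it has a cycle through every vertex. A *circulation* on a directed multigraph is a real function on its arcs whose inflow equals its outflow at every node. Standard basis vectors are written $\mathbf e_i$.

**Definition 1** [3] Let $X$ be a measurable, locally essentially bounded vector field. A Filippov solution of $\dot{\mathbf x}=X(\mathbf x)$ is an absolutely continuous curve that satisfies, for a.e. $t$,

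$$\dot{\mathbf x}\in K(\mathbf x):=\bigcap_{\delta>0}\ \bigcap_{N\text{ null}}\overline{\operatorname{co}}\,X\big(B(\mathbf x,\delta)\setminus N\big).$$

A point with $0\in K(\mathbf x)$ is an equilibrium point.

The map $K$ is upper semicontinuous with nonempty compact convex values, and a local solution exists from every point. Moreover, $K(\mathbf x)$ is the convex hull of the limits of $X$ along sequences that tend to $\mathbf x$ and avoid a suitable null set, which may be enlarged freely [13].

### Several necessary lemmas

**Lemma 1** *If a Filippov solution converges to $\mathbf x^*$, then $\mathbf x^*$ is an equilibrium point.*

**Proof** Otherwise, separation and upper semicontinuity give a vector $w$ with $\langle w,\dot{\mathbf x}(t)\rangle\ge1$ for almost all large $t$. This contradicts convergence. □

**Lemma 2** [1] *If $F:\mathbb R^n\to\mathbb R$ is convex and $y(\cdot)$ is locally Lipschitz, then for a.e. $t$ one has $\frac{d}{dt}F(y(t))=\langle\xi,\dot y(t)\rangle$ for all $\xi\in\partial F(y(t))$.*

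**Lemma 3**

1. *A continuous injection from a nonempty open subset of $\mathbb R^p$ into $\mathbb R^q$ exists only if $p\le q$. If $p=q$, its image is open.*
2. *Let $\psi:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, with unique zero $g$. On any closed ball centered at $g$, every continuous map sufficiently close to $\psi$ in the uniform norm has a zero.*

**Proof** Item 1 is invariance of domain [2]. For item 2, the straight homotopy from $\psi(h)$ to $h-g$ has no zero on the boundary of the ball, because $\langle\psi(h),h-g\rangle\ge0$ and $\psi(h)\ne0$ there. Thus $\psi$ and all nearby maps have Brouwer degree one [2]. □

### Distributed optimization problem

Consider

$$\min_{x\in\mathbb R^n}\ F(x)=\sum_{i=1}^m f_i(x).\tag{1}$$

**Assumption 1** Each $f_i:\mathbb R^n\to\mathbb R$ is convex, and the solution set of (1) is nonempty and bounded.

For a fixed matrix $C$ with nonzero rows, define the switching signal $\sigma(z)=(z/\|z\|,\operatorname{sign}(Cz))$ wherever $Cz$ has no zero entry. For $n=1$, it carries exactly the sign of $z$.

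**Definition 2** A *one-layer algorithm* on $\mathcal G$ is a system

$$\dot x_i=\Phi_i\Big(x_i,\ (x_j)_{j\in\mathcal N_i},\ \big(\sigma(x_j-x_i)\big)_{j\in\mathcal N_i},\ \nabla f_i(x_i)\Big),\qquad x_i\in\mathbb R^n,\tag{2}$$

where each $\Phi_i$ is continuous, with the switching arguments ranging over the closure of the range of $\sigma$. The matrix $C$ and the maps $\Phi_i$ may depend on the whole graph, but not on the costs.

The right-hand side of (2) is defined almost everywhere. Solutions are Filippov solutions of the whole system in $\mathbf x=\operatorname{col}\{x_1,\dots,x_m\}$.

**Definition 3** The algorithm *solves* an instance of (1) if every solution, from every initial point, extends to $[0,\infty)$ and approaches the set $\{(x^*,\dots,x^*):x^*\in\arg\min F\}$. It is *penalty-free* for a class of instances if it solves all of them.

**Remark 1** Definition 2 includes the algorithm of [17] without its constraint terms. It also allows linear and fractional-power couplings, products of signs, and gains that depend on the local gradient. It excludes clocks, auxiliary states and the exchange of gradients.

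## Problem reformulation and neurodynamic approach

### Problem reformulation

We express consensus as the conservation of a flow.

**Definition 4** A *relay scheme of rank $n$* on $\mathcal G$ is a finite directed multigraph $\Gamma$, without loops or isolated nodes, together with a partition of its arcs into sets $E_1,\dots,E_m$ owned by the agents, such that:

1. the space $\mathcal C$ of circulations on $\Gamma$ has dimension $n$, and the restriction $\mathcal C\to\mathbb R^{E_i}$ is bijective for every $i$;
2. the arcs at each node are owned by exactly two agents, and these agents are neighbors in $\mathcal G$.

Identify $\mathbb R^n$ with $\mathcal C$. For $k\in E_i$, let $z_k=x_i(k)$ be the value of the circulation $x_i$ on arc $k$. The numbers $(z_k)_{k\in E_i}$ are linear coordinates for $x_i$. For each node $u$, put

$$\ell_u=\sum_{k\text{ entering }u}z_k-\sum_{k\text{ leaving }u}z_k .$$

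**Proposition 1** *Each $\ell_u$ is a nonzero linear function of $x_i-x_j$, where $i,j$ own the arcs at $u$. The $\ell_u$ sum to zero over each connected component of $\Gamma$. They all vanish if and only if $x_1=\dots=x_m$.*

**Proof** Subtracting the conservation equation of $x_j$ at $u$ shows that $\ell_u$ is a nonempty signed sum of the values $(x_i-x_j)(k)$ with $k\in E_i$. These are independent coordinates, which proves the first claim. The second holds because each arc enters one node and leaves one node. Finally, all $\ell_u$ vanish exactly when $z$ is a circulation. In that case $z=x_i$ for every $i$, since the two agree on $E_i$. The converse is immediate. □

A Hamiltonian graph has a relay scheme of every rank. Number the agents along the cycle, modulo $m$. Let $\Gamma$ consist of $n$ disjoint directed $m$-cycles, one for each coordinate, and give agent $i$ the arc from node $i$ to node $i+1$ in each. Then $\ell_i=x_{i-1}-x_i$ in each coordinate. We call this the *ring scheme*.

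### Penalty-free continuous-time algorithm

Define

$$\alpha(g)=\frac1{1+e^{g}},\qquad \beta(g)=\frac{e^g}{1+e^{g}},\qquad \rho(d)=d^{1/2}+d^{3/2}.$$

Let $p_u=1$ if $\ell_u>0$ and $p_u=0$ otherwise, and let $d_u=\max\{-\ell_u,0\}$. For each arc $k\in E_i$, from $u$ to $u'$, agent $i$ runs

$$\dot z_k=\alpha(g_k)\,p_u-\beta(g_k)\,p_{u'}-\rho(d_u)+\rho(d_{u'}),\qquad g_k=\frac{\partial f_i}{\partial z_k}(x_i).\tag{3}$$

By Proposition 1, this is a one-layer algorithm. For the ring scheme it reads, coordinate by coordinate,

$$\dot x_i=\frac{\mathbb 1[x_{i-1}>x_i]}{1+e^{\nabla f_i(x_i)}}-\frac{\mathbb 1[x_i>x_{i+1}]}{1+e^{-\nabla f_i(x_i)}}-\rho\big((x_i-x_{i-1})_+\big)+\rho\big((x_{i+1}-x_i)_+\big).\tag{4}$$

The only information an agent needs about the graph is which neighbors precede and follow it on the cycle.

**Remark 2** The coefficients $\alpha$ and $\beta$ may be viewed as transition rates of a Markov chain on $\Gamma$. On the ring, Kolmogorov's criterion for detailed balance [7] becomes $\sum_i\nabla f_i=0$. The descent estimate below is the entropy production identity of Schnakenberg [14]. The function $\rho$ is the usual fixed-time term [17, 19].

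### Convergence analysis

**Assumption 2** Each $f_i$ is the sum of a continuously differentiable convex function and a function $\sum_{k\in E_i}\varphi_k(z_k)$, with every $\varphi_k:\mathbb R\to\mathbb R$ convex.

This holds for every convex cost when $n=1$. For the ring scheme it allows, for example, $\ell_1$ regularization.

Under Assumption 2, $\partial f_i(x_i)$ is a product of intervals $I_k$ in the coordinates $z_k$. At almost every state, each component of $\Gamma$ has a node with $\ell_u>0$. Taking limits and convex combinations, we find that every solution satisfies, for a.e. $t$,

$$\dot z_k=\alpha_k\bar p_u-\beta_k\bar p_{u'}-\rho(d_u)+\rho(d_{u'}),\qquad \alpha_k\in\alpha(I_k),\quad \beta_k\in\beta(I_k).\tag{5}$$

Here $\bar p_u\in[0,1]$, we have $\bar p_u=0$ whenever $d_u>0$, and the $\bar p_u$ sum to at least one on each component.

Let $N$ be the largest number of nodes in a component of $\Gamma$. For the ring scheme, $N=m$.

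**Theorem 1** *Let $\mathcal G$ carry a relay scheme, and let Assumption 2 hold. Every solution of (3) exists on $[0,\infty)$ and satisfies $x_1(t)=\dots=x_m(t)$ for all $t\ge T:=\pi N^2$.*

**Proof** Fix a component of $\Gamma$, and take all sums over it. Put $R(d)=\int_0^d\rho$, $\rho_u=\rho(d_u)$ and $W=\sum_uR(d_u)$. The function $W$ is continuously differentiable in $z$. Since $\rho_u\bar p_u=0$ at every node, (5) gives

$$\dot W=\sum_{k=(u,u')}(\rho_u-\rho_{u'})\dot z_k=-\sum_{k=(u,u')}\Big(\beta_k\rho_u\bar p_{u'}+\alpha_k\rho_{u'}\bar p_u+(\rho_u-\rho_{u'})^2\Big).$$

Let $D=\max_ud_u$. Some node has $d_u=0$, because the $\ell_u$ sum to zero. The Cauchy–Schwarz inequality along a path from that node to a maximizing node yields $\dot W\le-\rho(D)^2/N$. In particular, the $d_u$ stay bounded. By (5) the velocities are bounded, so the solution is global.

Define $\eta\ge0$ by $NR(\eta)=W$. Then $\eta\le D$. While $\eta>0$, we get $\dot\eta\le-\rho(\eta)/N^2$, that is,

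$$\frac{d}{dt}\big(2\arctan\sqrt\eta\big)\le-\frac1{N^2}.$$

Hence $W=0$ for $t\ge\pi N^2$. All $\ell_u$ are then nonnegative and sum to zero, so they vanish. Proposition 1 gives consensus. □

**Theorem 2** *Let $\mathcal G$ carry a relay scheme, and let Assumptions 1 and 2 hold. Then algorithm (3) solves problem (1). The common state $y(t)$, $t\ge T$, satisfies $F(y(t))-\min F=O(1/t)$. If $F$ is strongly convex, the convergence is exponential.*

**Proof** Consider a time $t>T$ at which (5) and Lemma 2 apply. Suppose that all intervals $I_k$ lie in $[-L,L]$, and put $\delta=1/(1+e^L)$. Then $\delta\le\alpha_k,\beta_k\le1$.

All $d_u$ vanish and $\dot z$ is a circulation. Conservation at a node $u$ therefore reads

$$\sum_{k=(u,u')}(\alpha_k\bar p_u-\beta_k\bar p_{u'})+\sum_{k=(u',u)}(\beta_k\bar p_u-\alpha_k\bar p_{u'})=0 .$$

If $\Delta$ is the largest degree in $\Gamma$, it follows that $\Delta\bar p_u\ge\delta\bar p_{u'}$ for adjacent nodes. Each component has a node with $\bar p_u\ge1/N$. Consequently, on every arc $k=(u,u')$, both $A_k=\alpha_k\bar p_u$ and $B_k=\beta_k\bar p_{u'}$ are at least $\kappa=\delta^N/(N\Delta^{N-1})$.

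Put

$$\xi_k=\log\frac{\beta_k}{\alpha_k},\qquad \zeta_k=\log\frac{B_k}{A_k}=\xi_k+\log\bar p_{u'}-\log\bar p_u .$$

Since $\beta$ increases, $\alpha$ decreases and $\beta(g)/\alpha(g)=e^g$, we have $\xi_k\in I_k$. Thus the vector $\xi$ defined by $\langle\xi,x\rangle=\sum_k\xi_kx(k)$ belongs to $\partial F(y)$. Differences of node values are orthogonal to circulations, so also $\langle\xi,x\rangle=\sum_k\zeta_kx(k)$.

Choose $Q$ with $\sum_kx(k)^2\le Q\|x\|^2$ on $\mathcal C$. Then $\|\xi\|^2\le Q\sum_k\zeta_k^2$. Lemma 2 and the mean value theorem give

$$\frac d{dt}F(y)=-\sum_k(B_k-A_k)\log\frac{B_k}{A_k}\le-\kappa\sum_k\zeta_k^2\le-\frac\kappa Q\|\xi\|^2.\tag{6}$$

Hence $y$ stays in the sublevel set $\{F\le F(y(T))\}$, which is compact by Assumption 1. One value of $L$ therefore serves for all $t>T$.

If $D_0$ is the diameter of this set, convexity gives $F(y)-\min F\le D_0\|\xi\|$. Integrating (6), we obtain

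$$F(y(t))-\min F\le\frac{QD_0^2}{\kappa\,(t-T)} .$$

By compactness, $y(t)$ approaches the solution set. If $F$ is strongly convex, then $\|\xi\|^2$ is at least a positive constant times $F(y)-\min F$, and (6) gives exponential decay. □

**Remark 3** The constant $\kappa$ is exponentially small in $L$. Corollary 2 shows that an exponential dependence on the size of the gradients, in the form of sensitivity to disturbances, is present in every penalty-free scalar algorithm.

## Necessity analysis

### Equilibrium conditions

Fix any one-layer algorithm. Call the list of all signals $\sigma(x_j-x_i)$ between neighbors the *mode* of $\mathbf x$, and let $\Theta$ be the closure of the set of modes. It is compact, and it is finite when $n=1$. Write $\theta_i$ for the part of $\theta\in\Theta$ seen by agent $i$. For a probability measure $\mu$ on $\Theta$ and $a=(a_1,\dots,a_m)\in(\mathbb R^n)^m$, put

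$$v_i(g,\theta)=\Phi_i(0,0,\theta_i,g),\qquad v_i(g,\mu)=\int v_i(g,\theta)\,d\mu(\theta),\qquad V(a,\mu)=\big(v_i(a_i,\mu)\big)_{i=1}^m .$$

We say that $\mu$ *balances* $a$ if $V(a,\mu)=0$.

The test problems have the costs

$$f_i(x)=\langle a_i,x\rangle+\tfrac12\|x\|^2,\qquad i=1,\dots,m.\tag{7}$$

The mode is unchanged by a common translation of the states and by positive scaling. Every mode thus occurs arbitrarily near the origin, and for (7) the set $K(0)$ consists exactly of the vectors $V(a,\mu)$.

We shall also replace the first cost by

$$f_1(x)=\max\{\langle a_1,x\rangle,\langle a_1',x\rangle\}+\tfrac12\|x\|^2 .\tag{8}$$

By the same invariance, every mode occurs arbitrarily near the origin on either side of the kink. In this case $K(0)$ contains all vectors $V(a,\mu)$ and $V(a',\mu)$, where $a'=(a_1',a_2,\dots,a_m)$.

**Proposition 2** *Suppose that the algorithm solves all instances (7), and let $H=\{a:\sum_ia_i=0\}$.*

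1. *Some $\mu$ balances $a$ if and only if $a\in H$.*
2. *If $\mu$ balances $b$, then $b_i$ is the only zero of $v_i(\cdot,\mu)$.*

**Proof** If $a\in H$, the origin is the unique optimum, and it is an equilibrium point by Lemma 1. If $a\notin H$, the origin is not optimal, so it cannot be a constant solution. This proves item 1. If $g\ne b_i$ were another zero, then $\mu$ would balance the vector obtained from $b$ by replacing $b_i$ with $g$. That vector is not in $H$. □

### Scalar problems

Throughout this subsection, $n=1$ and the algorithm solves all instances (7). Regard $v_i(g)=v_i(g,\cdot)$ as a row vector indexed by $\Theta$, and $\mu$ as a column vector. Let $V(a)$ be the matrix with rows $v_i(a_i)$, and let $V_S(a)$ consist of its columns in $S\subseteq\Theta$.

The first lemma produces a conservation law. Its exchange of private data and its dimension count follow a method of Hurwicz [5] and of Mount and Reiter [12].

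**Lemma 4** *For every $b\in H$, there is a nonzero row vector $w(b)$ with $w(b)V(b)=0$. It is unique up to a scalar factor, and none of its entries is zero.*

**Proof** *Step 1: any $m-1$ rows of $V(a)$ are independent.* Otherwise, there are $i\ne l$ such that $v_i(a_i)$ is a linear combination of the rows $v_j(a_j)$ with $j\ne i,l$. Choose $b\in H$ with $b_j=a_j$ for these $j$ and with $b_i\ne a_i$. A measure $\mu$ that balances $b$ then satisfies $v_i(a_i)\mu=0$, contrary to Proposition 2.

It remains to show that the rows of $V(b)$ are dependent for $b\in H$. This condition is closed, so it suffices to find one such $b$ in any nonempty open set $U_0\subseteq H$.

*Step 2: reduction to $m$ modes.* Let $H_S$ be the closed set of points of $H$ balanced by a measure supported in $S$. Choose $S$ minimal such that $H_S\cap U_0$ has nonempty interior in $H$. The finitely many sets $H_{S'}\cap U_0$ with $S'\subsetneq S$ are nowhere dense. Hence there is a nonempty open set $U\subseteq H_S\cap U_0$ that avoids all of them.

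For $b\in U$, every balancing measure supported in $S$ is strictly positive on $S$. The kernel of $V_S(b)$ is therefore a line. Indeed, a larger kernel would contain a nonzero vector with sum zero, along which a balancing measure could be moved until one entry vanished.

Let $\mu(b)$ be the probability vector on this line. It depends continuously on $b$, and it determines $b$ by Proposition 2. Lemma 3 gives $|S|-1\ge m-1$.

The rank of $V_S(b)$ is $|S|-1$. If it were $m$, a positive kernel vector would persist for all $a$ near $b$, including points outside $H$. Thus $|S|=m$, the rank is $m-1$, and $\mu(U)$ is open in the simplex on $S$.

*Step 3: a change of sign.* Fix $b\in U$, a unit vector $w$ spanning the left kernel of $V_S(b)$, and an index $i$ with $w_i\ne0$. The function $\phi(t)=v_i(b_i+t)\mu(b)$ vanishes only at $t=0$. We claim that it changes sign there.

Suppose instead that $\phi(1)$ and $\phi(-1)$ have the same sign, say positive. The linear function $\mu\mapsto v_i(b_i)\mu$ vanishes at $\mu(b)$, but not at $\mu(b')$ when $b'\in U$ and $b_i'\ne b_i$. So it is negative at points $\mu\in\mu(U)$ arbitrarily close to $\mu(b)$. For such a $\mu$, the function $t\mapsto v_i(b_i+t)\mu$ is positive at $\pm1$ and negative at $0$. It has two zeros, contrary to Proposition 2.

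*Step 4: extension to all modes.* For $t\ne0$, the origin is outside the convex hull of the columns of $V(b+t\mathbf e_i)$. Choose a unit vector $w^t$ with $w^tV(b+t\mathbf e_i)>0$ entrywise. Multiplication by $\mu(b)$ gives $w_i^t\phi(t)>0$.

Let $w^+$ and $w^-$ be limit points of $w^t$ as $t\downarrow0$ and $t\uparrow0$. Then $w^\pm V(b)\ge0$ and $w^\pm V(b)\mu(b)=0$, so $w^\pm V_S(b)=0$. Each of $w^+,w^-$ thus equals $w$ or $-w$. By Step 3, their $i$th entries have opposite signs. Hence $wV(b)\ge0$ and $-wV(b)\ge0$, which gives $wV(b)=0$. □

A *crossing* of the edge $ij$ is a pair of modes $\theta,\theta'$ that differ only in the sign of $x_i-x_j$. The corresponding *jump* of $v_l$ is the function $v_l(\cdot,\theta')-v_l(\cdot,\theta)$. It vanishes unless $l\in\{i,j\}$. Any two modes are joined by a chain of crossings, as one sees by following a generic line segment in $\mathbb R^m$.

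**Lemma 5** *There are a connected spanning subgraph $\mathcal A$ of $\mathcal G$ and, for each edge $ij$ of $\mathcal A$, continuous nowhere vanishing functions $J_{ij},J_{ji}$ with the following properties. All jumps across edges outside $\mathcal A$ vanish. For an edge $ij$ of $\mathcal A$, every jump of $v_i$ across it is a constant multiple of $J_{ij}$, and*

$$w_i(b)J_{ij}(b_i)=w_j(b)J_{ji}(b_j),\qquad b\in H.\tag{9}$$

**Proof** Let $D_i,D_j$ be the jumps of $v_i,v_j$ at a crossing of $ij$. Lemma 4 gives

$$w_i(b)D_i(b_i)+w_j(b)D_j(b_j)=0 .\tag{10}$$

Since $m\ge3$, the pair $(b_i,b_j)$ is arbitrary. Hence either both jumps vanish identically or neither has a zero.

Let $\mathcal A$ consist of the edges that have a crossing of the second kind. Fix one such crossing on each, and put $J_{ij}=D_i$ and $J_{ji}=-D_j$. This gives (9). For any other crossing of that edge, (9) and (10) give $D_i(b_i)/J_{ij}(b_i)=-D_j(b_j)/J_{ji}(b_j)$. Both sides are therefore constant.

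Let $P$ be the vertex set of a component of $\mathcal A$. By (10), the row $\sum_{i\in P}w_i(b)v_i(b_i)$ does not change at any crossing, so it is constant on $\Theta$. A measure that balances $b$ annihilates it, so it is zero. By Lemma 4, $P$ contains every agent. □

Call agent $i$ *uniform* if the functions $J_{ij}$, over its edges in $\mathcal A$, are constant multiples of one another. For comparison, the jumps in a penalty method do not depend on the gradient at all.

**Lemma 6** *At most one agent is uniform.*

**Proof** Suppose that agents 1 and 2 are uniform. For $i=1,2$, divide $v_i(g)$ by one of the functions $J_{ij}(g)$. This preserves Proposition 2, on which Lemmas 4 and 5 rest, and it makes all jumps of $v_i$ independent of $g$. Hence

$$v_i(g,\theta)=\phi_i(\theta)-h_i(g),\qquad i=1,2,$$

with $h_i$ continuous.

If $\mu$ balances $b$, then $h_i(b_i)$ is the $\mu$-average of $\phi_i$. So $h_i$ is bounded, and it is injective by Proposition 2. It is therefore strictly monotone, with distinct finite limits at $\pm\infty$.

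Take $b=(s,\,t-s,\,-t,\,0,\dots,0)$ and normalize $w_2(b)=1$. None of the coefficients $J_{ij}(b_i)$ in (9) depends on $s$. Since $\mathcal A$ is connected, neither does $w(b)$. Evaluating $w(b)V(b)=0$ at a fixed mode gives

$$h_2(t-s)=c(t)-w_1(t)h_1(s)\qquad\text{for all }s,t\in\mathbb R,$$

for some function $c$.

Letting $s\to+\infty$ and $s\to-\infty$ gives two equations that determine $c(t)$ and $w_1(t)$ independently of $t$. Then $h_2(t-s)$ does not depend on $t$, which contradicts injectivity. □

**Theorem 3** *If a one-layer algorithm with $n=1$ solves all instances (7), then $\mathcal G$ is Hamiltonian.*

**Proof** Take any cycle of $\mathcal A$, and let $i^-,i^+$ be the predecessor and successor of $i$ on it. Multiplying (9) around the cycle gives

$$\prod_{i\text{ on the cycle}}\frac{J_{ii^-}(b_i)}{J_{ii^+}(b_i)}=1,\qquad b\in H.\tag{11}$$

If the cycle misses an agent, the variables in (11) are independent, so every factor is constant.

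Suppose that $\mathcal A$ has no Hamiltonian cycle, and let $i$ be a leaf of a spanning tree of $\mathcal A$. Then $\mathcal A-i$ is connected, so any two edges of $\mathcal A$ at $i$ lie on a common cycle. That cycle misses an agent, and hence $i$ is uniform. A spanning tree has at least two leaves, which contradicts Lemma 6. □

Theorems 2 and 3 give the main result.

**Corollary 1** *For $m\ge3$, the following statements are equivalent.*

1. *$\mathcal G$ is Hamiltonian.*
2. *For every $n$, some one-layer algorithm solves all instances that satisfy Assumption 1 and whose costs are differentiable convex functions plus separable convex functions.*
3. *For $n=1$, some one-layer algorithm solves all instances that satisfy Assumption 1.*
4. *For $n=1$, some one-layer algorithm solves all quadratic instances (7).*

*In particular, by [6], deciding whether these statements hold is NP-complete.*

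The argument also shows that the form of algorithm (4) is forced.

**Theorem 4** *Under the hypothesis of Theorem 3, the agents can be numbered along a Hamiltonian cycle so that*

$$v_i(g)=r_i(g)\big(e^{-\gamma g}q_i-q_{i+1}\big).\tag{12}$$

*Here $\gamma\ne0$ is common to all agents, $r_i$ is continuous and nowhere zero, and $q_i$ is a nonconstant affine function of $p_i=\mathbb 1[x_{i-1}>x_i]$.*

**Proof** The preceding proof gives a Hamiltonian cycle in $\mathcal A$. Number the agents along it. A chord in $\mathcal A$ would form a shorter cycle with each of the two parts into which it divides this cycle. By (11), applied to every chord, both ends of any chord would be uniform. Lemma 6 thus shows that $\mathcal A$ is exactly the cycle.

Put $\Lambda_i=J_{i,i-1}/J_{i,i+1}$ and $l_i(g)=\log(\Lambda_i(g)/\Lambda_i(0))$. By (11), $\sum_il_i(b_i)=0$ on $H$. Points with two nonzero entries show that all $l_i$ equal one odd function. Points with three nonzero entries show that this function is additive. By continuity, $\Lambda_i(g)=\Lambda_i(0)e^{-\gamma g}$, and $\gamma\ne0$ by Lemma 6.

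Each region with prescribed $(p_i,p_{i+1})$ is convex, and $v_i$ has no nonzero jump inside it. So $v_i(g)$ depends on the mode only through $(p_i,p_{i+1})$. Its mixed difference in these two variables is a constant multiple of $J_{i,i-1}$ and also of $J_{i,i+1}$. These functions are not proportional, so the mixed difference is zero.

We may change the signs of $J_{ij}$ and $J_{ji}$ together on any edge. We can therefore arrange that $v_i-J_{i,i-1}p_i+J_{i,i+1}p_{i+1}$ does not depend on the mode. Since $\prod_i\Lambda_i(0)=1$, write $\Lambda_i(0)=k_i/k_{i+1}$. With $q_i=k_ip_i$ and $r_i=J_{i,i+1}/k_{i+1}$, we obtain

$$v_i(g)=r_i(g)\big(e^{-\gamma g}q_i+c_i(g)-q_{i+1}\big).$$

Adding constants to the $q_i$ changes only the functions $c_i$. Choose the constants so that every $q_i$ has mean zero under one measure that balances $b=0$. Then $c_i(0)=0$.

Let $M_i(g)$ be the affine map $u\mapsto e^{-\gamma g}u+c_i(g)$. If $\mu$ balances $b$, then $M_i(b_i)$ sends $q_i\mu$ to $q_{i+1}\mu$. The composition $M_m(b_m)\cdots M_1(b_1)$ has slope one and a fixed point, so it is the identity.

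Points with two and three nonzero entries now show that all $M_i$ equal one family $M$ with $M(s)M(t)=M(s+t)$. These commuting maps share the unique fixed point of $M(1)$. Subtracting it from every $q_i$ makes all $c_i$ vanish. □

Algorithm (4) is the case $\gamma=1$, $q_i=p_i$, $r_i=\beta$.

**Corollary 2** *Under the hypothesis of Theorem 3, there are constants $c,C_0>0$ with the following property. For every $L\ge1$, there is an instance (7) with $\max_i|a_i|\le L$ and optimum $-1/m$ in which a constant disturbance of size at most $C_0e^{-cL}$, added to the velocity of one agent, makes the origin an equilibrium point.*

**Proof** Let $L'=L\operatorname{sign}\gamma$, and let $\mu$ balance $b=(L',0,-L',0,\dots,0)$. By (12), $q_3\mu=q_2\mu=e^{-|\gamma|L}q_1\mu$. For $a=b+\mathbf e_2$, the optimum is $-1/m$ and

$$V(a)\mu=r_2(1)\,(e^{-\gamma}-1)\,e^{-|\gamma|L}(q_1\mu)\,\mathbf e_2 .$$

The factor $q_1\mu$ is bounded independently of $L$. Take the negative of this vector as the disturbance. □

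### Nonsmooth problems in higher dimensions

Call an algorithm *monotone* if there are positive continuous functions $r_i$ such that $g\mapsto-r_i(g)v_i(g,\theta)$ is a monotone map for every $i$ and $\theta$. The penalty algorithm of [17] and algorithm (3) are monotone. So is a penalty algorithm with the local gain $1+\|\nabla f_i\|$.

**Theorem 5** *Let $n\ge2$, and let $\mathcal G$ be any graph. No monotone one-layer algorithm solves all instances in which $f_1$ has the form (8) and $f_2,\dots,f_m$ have the form (7).*

**Proof** Suppose that one does. These instances include (7), so Proposition 2 applies.

Let $\mathcal M$ be the set of probability measures on $\Theta$ with $v_i(0,\mu)=0$ for all $i\ge3$. It is convex, and it is compact and metrizable in the weak topology. Let $Z\subseteq\mathcal M$ consist of the measures that balance $(g,-g,0,\dots,0)$ for some $g$. By Proposition 2, this $g=\tau(\mu)$ is unique, and $\tau:Z\to\mathbb R^n$ is onto. Since $v_i(g,\mu)$ is jointly continuous, preimages of compact sets under $\tau$ are compact.

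*Step 1: $Z$ is open in $\mathcal M$, and $\tau$ is continuous.* Let $\tau(\mu)=g$. Apply Lemma 3 to $-r_i(\cdot)v_i(\cdot,\mu)$ for $i=1,2$. For $\mu'\in\mathcal M$ near $\mu$, the maps $v_1(\cdot,\mu')$ and $v_2(\cdot,\mu')$ have zeros near $g$ and $-g$, respectively. These zeros sum to zero by Proposition 2. Thus $\mu'\in Z$, and $\tau(\mu')$ is near $g$.

*Step 2: $Z$ is convex, and $\tau$ maps each segment $[\mu',\mu'']$ onto $[\tau(\mu'),\tau(\mu'')]$.* Put $g'=\tau(\mu')$, $g''=\tau(\mu'')$ and $\mu_\lambda=(1-\lambda)\mu'+\lambda\mu''$. Suppose that $\mu_\lambda\in Z$, and let $g=\tau(\mu_\lambda)$.

Consider the instance with slopes $g',g''$ in (8), with $a_2=-g$, and with $a_i=0$ for $i\ge3$. Its set $K(0)$ contains

$$(1-\lambda)V\big((g',-g,0,\dots,0),\mu'\big)+\lambda V\big((g'',-g,0,\dots,0),\mu''\big)=0 .$$

The origin is thus an equilibrium point, so it must be optimal. This means that $g\in[g',g'']$.

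The set of $\lambda\in[0,1]$ with $\mu_\lambda\in Z$ is open by Step 1. It is also closed, because $\tau^{-1}([g',g''])$ is compact. Hence it is all of $[0,1]$, and the claim follows by continuity.

*Step 3: an open segment mapped into the first coordinate axis.* Choose $\mu_\nu^\pm$ with $\tau(\mu_\nu^\pm)=\pm\nu\mathbf e_1$. Along a subsequence, they converge to measures $\mu_\pm\in\mathcal M$, which lie outside $Z$ by Step 1.

Each segment $[\mu_\nu^-,\mu_\nu^+]$ meets the compact set $\tau^{-1}(0)$, and hence so does $[\mu_-,\mu_+]$. Therefore $I=Z\cap[\mu_-,\mu_+]$ is a nonempty open segment. By continuity, $\tau(I)\subseteq\mathbb R\mathbf e_1$.

From now on, let $\mu_\pm$ denote the endpoints of $I$. They are not in $Z$, so $\|\tau\|\to\infty$ at both ends of $I$.

*Step 4: the contradiction.* Choose $\omega$ with $\tau(\omega)=\mathbf e_2$. Each segment $[\omega,\mu_\pm]$ has an interior point $\omega_\pm\in Z$ with $\tau(\omega_\pm)\ne\mathbf e_2$. Otherwise, its intersection with $Z$ would be a nonempty proper subset that is both open and closed.

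The point $\omega_\pm$ is a limit of points on segments $[\omega,\mu]$, with $\mu\in I$ tending to $\mu_\pm$. So $\tau(\omega_\pm)$ is a finite limit of points on segments $[\mathbf e_2,s\mathbf e_1]$ with $|s|\to\infty$. Its second coordinate is therefore $1$. By Step 2, the second coordinate of $\tau$ equals $1$ on all of $[\omega_-,\omega_+]$.

Every interior point of $[\omega_-,\omega_+]$ lies on a segment from $\omega$ to a point of $I$. Its image lies in some segment $[\mathbf e_2,s\mathbf e_1]$ and has second coordinate $1$, so the image is $\mathbf e_2$. By continuity, $\tau(\omega_+)=\mathbf e_2$, which contradicts the choice of $\omega_+$. □

**Remark 4** The proofs in this section evaluate the costs only near the origin. The quadratic terms may therefore be continued with linear growth outside a large ball containing the optimum. Hence Theorems 3 and 5 also hold for globally Lipschitz costs, as assumed in [17], when the Lipschitz constant is unknown. Table 1 compares the requirements of the different approaches.

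**Table 1** Requirements of exact continuous-time algorithms

| References | Objective functions | Auxiliary states | Bound on subgradients | Graph |
|---|---|---|---|---|
| [11] | Convex, nonsmooth | Multipliers | Not needed | Connected |
| [9] | Convex, differentiable | Adaptive edge gains | Not needed | Connected |
| [17] | Convex, nonsmooth | None | Needed | Connected |
| Algorithm (4) | Convex, differentiable plus separable | None | Not needed | Hamiltonian |

## Examples

Both examples are verified exactly and use no numerical simulation.

**Example 1** Consider three agents on a triangle, with $n=1$ and costs (7) for $a=(L,0,-L)$. The optimum is $0$. The penalty algorithm

$$\dot x_i=-\nabla f_i(x_i)+\lambda\sum_{j\ne i}\operatorname{sign}(x_j-x_i)$$

has the nonoptimal equilibrium point $(2\lambda-L,\,0,\,L-2\lambda)$ whenever $L>2\lambda$.

Algorithm (4) reaches consensus by time $9\pi$ and converges to $0$ for every $L$. At the optimum, the averaged relay values $(\bar p_1,\bar p_2,\bar p_3)$ are proportional to $(1,e^{-L},e^{-L})$. Arbitrarily large multipliers are thus represented by logarithms of ratios of bounded signals. If one edge of the triangle is removed, Theorem 3 shows that no one-layer algorithm solves all instances (7).

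**Example 2** Label the Petersen graph by $0,\dots,9$, with outer cycle $0,1,2,3,4$, inner cycle $5,7,9,6,8$, and spokes joining $i$ to $i+5$ for $0\le i\le4$. It is not Hamiltonian, so it has no penalty-free algorithm for scalar quadratic costs.

It does carry a relay scheme of rank two. Let $\Gamma$ consist of three internally disjoint directed paths with a common first node and a common last node. Give their successive arcs to the agents

$$(4,3,2),\qquad(0,5,8,6,9,7,2,1),\qquad(0,5,7,9,4,3,8,6,1).$$

A circulation is constant on each path, and its three values sum to zero. Each agent owns one arc on each of exactly two paths, so the first condition of Definition 4 holds. Consecutive owners are neighbors, and the owners at the two common nodes form the edges $\{0,4\}$ and $\{1,2\}$. So the second condition holds as well.

By Theorem 2, algorithm (3) solves every differentiable problem on $\mathbb R^2$ that satisfies Assumption 1. A network can therefore admit a penalty-free one-layer algorithm for differentiable costs in dimension two and admit none in dimension one.

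## Conclusions

For the autonomous switching algorithms of Definition 2, with at least three agents and a scalar decision variable, the penalty parameter can be removed without adding states exactly when the graph is Hamiltonian. The switching law must then have the exponential form (12), which is exponentially sensitive to disturbances. The construction extends to all dimensions for differentiable costs with separable nonsmooth terms. For general nonsmooth costs in dimension at least two, no monotone algorithm of this class is penalty-free.

Three questions remain open here. The first is to characterize the admissible graphs for differentiable costs in a fixed dimension $n\ge2$, where a relay scheme is proved only to be sufficient. The second is whether Theorem 5 holds without monotonicity. The third is which local constraints can be incorporated into algorithm (3).

## References

1. Brézis H (1973) Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland
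2. Deimling K (1985) Nonlinear functional analysis. Springer
3. Filippov AF (1988) Differential equations with discontinuous righthand sides. Kluwer
4. Gharesifard B, Cortés J (2014) Distributed continuous-time convex optimization on weight-balanced digraphs. *IEEE Trans Autom Control* 59(3):781–786
5. Hurwicz L (1977) On the dimensional requirements of informationally decentralized Pareto-satisfactory processes. In: Studies in resource allocation processes. Cambridge University Press
6. Karp RM (1972) Reducibility among combinatorial problems. In: Complexity of computer computations. Plenum, pp 85–103
7. Kelly FP (1979) Reversibility and stochastic networks. Wiley
8. Li W, Zeng X, Liang S, Hong Y (2022) Exponentially convergent algorithm design for constrained distributed optimization via nonsmooth approach. *IEEE Trans Autom Control* 67(2):934–940
9. Lin P, Ren W (2017) Distributed adaptive gradient optimization algorithm. arXiv:1703.08896
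10. Lin P, Ren W, Farrell JA (2017) Distributed continuous-time optimization: nonuniform gradient gains, finite-time convergence, and convex constraint set. *IEEE Trans Autom Control* 62(5):2239–2253
11. Liu Q, Yang S, Wang J (2017) A collective neurodynamic approach to distributed constrained optimization. *IEEE Trans Neural Netw Learn Syst* 28(8):1747–1758
12. Mount K, Reiter S (1974) The informational size of message spaces. *J Econ Theory* 8(2):161–192
13. Paden BE, Sastry SS (1987) A calculus for computing Filippov's differential inclusion with application to the variable structure control of robot manipulators. *IEEE Trans Circuits Syst* 34(1):73–82
14. Schnakenberg J (1976) Network theory of microscopic and macroscopic behavior of master equation systems. *Rev Mod Phys* 48(4):571–585
15. Shi G, Proutiere A, Johansson KH (2012) Distributed optimization: convergence conditions from a dynamical system perspective. arXiv:1210.6685
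16. Sundararajan A, Van Scoy B, Lessard L (2018) A canonical form for first-order distributed optimization algorithms. arXiv:1809.08709
17. Wen X, Qin S (2021) A projection-based continuous-time algorithm for distributed optimization over multi-agent systems. *Complex Intell Syst*, published online 11 January 2021
18. Zhang J, You K, Başar T (2019) Distributed discrete-time optimization in multi-agent networks using only sign of relative state. *IEEE Trans Autom Control* 64(6):2352–2367
19. Zuo Z, Tie L (2014) A new class of finite-time nonlinear consensus protocols for multi-agent systems. *Int J Control* 87(2):363–370
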